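# Incrementally Closing Finite Constraint Languages with Few Subpowers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed octagon over $n$ variables can absorb a new constraint in $O(n^2)$ time, which is the time needed to write down its matrix. We determine which finite constraint languages share this property. Fix a finite language $\Gamma$ over a finite set of values, and consider the abstract domain of all relations obtainable by adding constraints and forgetting variables. Suppose $\Gamma$ has a $k$-edge polymorphism with $k\ge3$. We show that each element of the domain can be stored in $O(n^{k-1})$ bits, and that a constraint can be added, and all implied constraints on up to $k-1$ variables recomputed, in deterministic worst-case time $O(n^{k-1})$. The constants depend on $\Gamma$ and $k$. If $\Gamma$ has no $(k-1)$-edge polymorphism, no exact representation is asymptotically smaller. In particular, quadratic size with quadratic incremental closure is attainable exactly when $\Gamma$ has a 3-edge polymorphism. The algorithm solves $m$ constraints in time $O(mn^{k-1})$ and extends to listed constraints of unbounded arity. For each fixed set of values and edge operation, this answers Lagerkvist's question of whether the exponent $(k+2)^2$ of the few subpowers algorithm can be made linear in $k$.

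## 1 Introduction

An abstract domain is usually designed first and costed afterwards. A class of constraints is chosen for what it can express, and only then does one learn how cheaply it can be manipulated. Octagons [18] were a fortunate choice. Chawdhary, Robbins and King [7] showed that, when one inequality is added to a closed octagon, a single sweep over the difference bound matrix (DBM) restores closure. The same holds for strong and for tight closure. The cost of the operation is therefore proportional to the size of the object being updated.

Incremental closure is needed well beyond octagons. A program analyser adds a constraint at each guard, a solver adds one at each split, and both must then know what the enlarged system implies. A designer would like to tell in advance which constraint languages behave as well as octagons, and what the others must cost.

This paper answers that question for finite languages over finite sets of values. It is known that such a language generates a domain of polynomial size exactly when it has an *edge polymorphism*, a property also called *few subpowers* [3]. Two special cases are well understood. Languages with a majority polymorphism, such as octagons over a bounded range of integers, are closed by updating a table indexed by pairs of variables. Languages with a Mal'tsev polymorphism, such as linear congruences, are handled by updating a list of $O(n)$ solutions [15]. Both methods are quadratic.

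In general the two kinds of constraint are interleaved, and neither method suffices. The standard representation for a $k$-edge polymorphism [12] attaches an entire solution to each entry of a $(k-1)$-dimensional table, so it occupies order $n^k$ bits. The known time bound for updating it has exponent $(k+2)^2$. We replace the attached solutions by a smaller collection of maps, called *gates*, which rebuild a solution when it is needed.

### 1.1 Contributions

The set of values and the edge operation are fixed throughout, and constant factors depend on them. Our contributions are as follows.

- For every finite language with a $k$-edge polymorphism, $k\ge3$, we give a representation of size $O(n^{k-1})$. Adding a constraint, introducing or forgetting a variable, and tabulating all projections onto at most $k-1$ variables each take time $O(n^{k-1})$ (Theorem 6.3).
- For every integer $c\ge2$, we show that a finite language admits size $O(n^c)$ and incremental closure in time $O(n^c)$ if and only if it has a $(c+1)$-edge polymorphism. Otherwise $\Omega(n^{c+1})$ bits are needed (Theorem 7.1). The lower bound is the counting argument of [3]. The matching algorithm is new.
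- We show that an invariant constraint of any arity $q$, given as a list of $\lambda\ge1$ tuples, can be added in time $O((q\lambda)^{k+4}n^{k-1})$ (Corollary 6.1). This gives the exponent $O(k)$ asked for in [15], for each fixed set of values and edge operation.

Section 2 reviews earlier work and Section 3 gives the preliminaries. Section 4 introduces gates, and Section 5 uses them to compute projections. Section 6 presents incremental closure, Section 7 proves optimality and Section 8 concludes. The central argument, Lemma 5.2, is proved where it is stated. All other proofs are in Appendix A.

## 2 Related Work

Closure for octagons is due to Miné [18], and was refined for the integers by Bagnara, Hill and Zaffanella [1]. Miné also gave conditions under which shortest-path closure, and an incremental form of it, extend to other binary domains [17]. Seidl et al. [19] study non-numerical domains that are determined by their binary projections. These works give sufficient conditions for efficient closure. The algorithms of [7], which prompted this paper, are specific to octagons.

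The algebraic explanation of pairwise tables is the theorem of Baker and Pixley [2], applied to constraint networks in [13]. A relation invariant under a $k$-ary near-unanimity operation is determined by its projections onto $k-1$ variables. For such relations each table entry can be updated in constant time, which gives the bound $O(n^{k-1})$ directly.

Bulatov and Dalmau [5] introduced compact representations for Mal'tsev constraints. Dyer and Richerby [10] reduced the cost of adding a constraint to $O(n^4)$, and Lagerkvist [15] recently reduced it to $O(n^2)$. Dalmau [8] combined majority and minority behaviour, and the full theory of edge operations was developed in [3, 12]. Lagerkvist records the bound $O(m(n|A|\lambda)^{(k+2)^2})$ for the resulting algorithm, where $A$ is the set of values and $\lambda$ bounds the number of tuples in a constraint. He asks whether the exponent can be $O(k)$.

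Smaller representations are known in special cases. Bulín and Kompatscher [6] construct short logical definitions for languages whose algebra generates a residually finite variety. Kalampakas [14] gives a quadratic representation for one family of 3-edge operations, and notes that the general bound is cubic. Our quadratic bound covers every 3-edge operation and includes the update time.

Several of our steps come from this literature. Transporting forks, searching in a projection while carrying full tuples along, and adding a long constraint one variable at a time are all found in [5, 12, 15]. Exchanging adjacent variables imitates base change for permutation groups [20]. The proof of Lemma 4.1 adapts the argument that an edge term and congruence distributivity together give a near-unanimity term [3, 4, 16]. The word "gate" is borrowed from nearest-point maps in metric spaces [9].

## 3 Preliminaries

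### 3.1 The Domain of a Constraint Language

Let $A$ be a finite non-empty set of values and $V$ a set of $n$ variables. For $t\in A^V$, $R\subseteq A^V$ and $S\subseteq V$, write $t_S$ for the restriction of $t$ to $S$, and put $R_S=\{t_S:t\in R\}$. A *witness* for $\tau\in R_S$ is a tuple $t\in R$ with $t_S=\tau$.

A *language* $\Gamma$ is a finite set of relations on $A$. A *constraint* is a pair $(\Sigma,C)$ with $\emptyset\ne\Sigma\subseteq V$ and $C\subseteq A^\Sigma$. It is a $\Gamma$-constraint if it results from applying equality, or a relation of $\Gamma$, to a tuple of variables. Adding it to $R$ gives
$$R\wedge C=\{t\in R:t_\Sigma\in C\}.$$

**Definition 3.1 (Domain).** The *domain of* $\Gamma$ consists of the relations obtainable from the sets $A^V$ by adding $\Gamma$-constraints, introducing unconstrained variables and forgetting (projecting out) variables. A *representation* of the domain assigns one or more bit strings to each element, so that a string and $V$ determine the element.

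An operation $f$ on $A$ acts on tuples coordinatewise. A relation is *invariant* under $f$ if it is closed under this action, and $f$ is a *polymorphism* of $\Gamma$ if every relation of $\Gamma$ is invariant under it. A non-empty relation lies in the domain of $\Gamma$ if and only if it is invariant under all polymorphisms of $\Gamma$ [11].

**Definition 3.2 (Closure).** The *$c$-closure* of $R$ is the table of the projections $R_S$ for $|S|\le c$.

Thus the 2-closure lists the sharpest implied constraint on each pair of variables, as a tightly closed DBM does for an integer octagon. Time is measured on a random access machine with words of $O(\log n)$ bits, or logarithmic in the input size if that is larger.

### 3.2 Edge Operations and Forks

**Definition 3.3 (Edge operation).** For $k\ge2$, an operation $e(x_0,\dots,x_k)$ is a *$k$-edge operation* if
$$e(y,y,x,\dots,x)=x,\qquad e(y,x,y,x,\dots,x)=x,$$
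and $e$ returns $x$ whenever all its arguments are $x$ except for one of $x_3,\dots,x_k$.

A $k$-edge operation becomes a $(k+1)$-edge operation when a dummy argument is appended. The 2-edge operations are the Mal'tsev operations, up to the order of their arguments.

**Example 3.1.** On a finite interval of integers, octagonal constraints are invariant under the 3-edge operation $\operatorname{med}(x_1,x_2,x_3)$. On a finite field, linear equations are invariant under $-x_0+x_1+x_2$. On a prime field extended by an "undefined" value, there is a 3-edge operation which combines binary clauses about definedness with linear equations between defined values. It generates neither a Mal'tsev nor a near-unanimity operation [14, Section 5].

Until Section 7 we fix $k\ge3$ and a $k$-edge operation $e$ on $A$, and put
$$r=k-2,\qquad N=|A|!.$$
For every $f:A\to A$, the iterate $f^N$ satisfies $f^N\circ f^N=f^N$. "Invariant" means invariant under $e$, and $R$ denotes a non-empty invariant relation.

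A *term* is an operation composed from $e$ and projections. Every term is idempotent, that is, it sends $(x,\dots,x)$ to $x$. An *algebra* is a member of the variety generated by $(A;e)$, so it satisfies every identity that holds on $A$. A $k$-ary term is *steady* if it returns $x$ whenever its first argument is $x$ and at most one other argument differs from $x$.

**Lemma 3.1** ([3, 12]). *There are terms $d$ and $p$, and a steady term $s$, such that*
$$p(x,y,y)=x,\qquad p(x,x,y)=s(y,x,\dots,x)=d(x,y),\qquad d(x,d(x,y))=d(x,y).$$

A *tolerance* on an algebra $K$ is a reflexive, symmetric subalgebra of $K^2$. Its transitive closure is a congruence.

**Lemma 3.2.** *If $a$ and $b$ are joined by a path in a tolerance $Z$, then $(a,d(a,b))\in Z$.*

Now order the variables as $v_1,\dots,v_n$. For $1\le i\le n+1$, let $\eta_i$ be the set of pairs in $R^2$ that agree on $v_1,\dots,v_{i-1}$.

**Definition 3.4 (Minority fork).** A triple $(i,a,b)$ is a *minority fork* of $R$ at position $i$ if $d(a,b)=b$ and some $(\alpha,\beta)\in\eta_i$ has $\alpha_{v_i}=a$ and $\beta_{v_i}=b$. Such a pair *witnesses* the fork.

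**Lemma 3.3 (Transport).**

1. *If $(\alpha,\beta)$ witnesses the minority fork $(i,a,b)$, and $t\in R$ has $t_{v_i}=a$, then $(t,p(t,\alpha,\beta))$ witnesses it too.*
2. *If $(t,t')\in\eta_i$ with $i\le n$, then $(t,d(t,t'))$ witnesses a minority fork at position $i$. Every witness $(\alpha,\beta)$ of that fork satisfies $(p(t,\alpha,\beta),d(t,t'))\in\eta_{i+1}$.*

### 3.3 High-level Overview

The classical representation stores witnesses for the minority forks and for all projections onto $k-1$ variables. We keep the former, but keep the latter only for $r=k-2$ variables. For each feasible assignment to at most $r$ variables we also store a gate, which occupies $O(n)$ bits.

The algorithm then has three parts. First, any projection onto boundedly many variables is recovered, with witnesses, in time $O(n)$. Second, each gate of $R\wedge C$ is assembled from boundedly many gates and witnesses of $R$. Third, the forks are updated in time $O(n^2)$ by moving the variables of the constraint to the front.

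## 4 Gates

### 4.1 Absorbing Terms

A steady term can correct a wrong value in any argument except the first. In general no term can also correct every value in the first argument, since that would make it a near-unanimity operation. We identify a class of values that can be corrected there.

Call an algebra *flat* if, on that algebra, every ternary term $j$ satisfying $j(x,y,x)=x$ on $A$ is independent of its middle argument.

**Lemma 4.1 (Absorption).** *Let $f$ be a binary term such that $f(y,x)=x$ in every flat algebra. Then there is a steady term $s_f$ with*
$$s_f\big(f(\cdot,x)^N(y),\,x,\dots,x\big)=x.$$

We apply the lemma twice. Define
$$h(y,x)=d\big(y,\,p(y,d(x,y),x)\big),\qquad \delta(y,x)=h(\cdot,x)^N(y),$$
and write $\bar x$ for $(x_1,\dots,x_r)$.

**Proposition 4.1.** *There are steady terms $s'$ and $s''$, and terms $g(\bar x;y)$ and $\mu(\bar x;y,z)$, such that:*

- (T1) $s'(\delta(y,x),x,\dots,x)=x$.
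- (T2) $g(\delta(y,x),x,\dots,x;x)=x$.
- (T3) $g(\bar x;x)=x$ *if $x_1=x$ and at most one other $x_i$ differs from $x$.*
- (T4) $s''(g(x,\dots,x;y),x,\dots,x)=x$.
- (T5) $\mu(x,\dots,x;x,y)=\mu(x,\dots,x;y,x)=x$.
- (T6) $\mu(\bar x;g(\bar x;y),g(\bar x;y))=g(\bar x;y)$.

### 4.2 Definition of a Gate

A *map of $R$* is a family $\varphi=(\varphi_v)_{v\in V}$ of functions $A^r\to A$ which, applied coordinatewise, sends any $r$ tuples of $R$ to a tuple of $R$. The projections $x_1,\dots,x_r$ are maps of $R$, and so is the constant map with value $t\in R$. Applying a term to maps of $R$ gives a map of $R$, computable in time $O(n)$.

**Definition 4.1 (Gate).** Let $U\subseteq V$ and $\tau\in R_U$. A *gate* of $R$ for $(U,\tau)$ is a map $\varphi$ of $R$ such that:

- (G1) $\varphi_u(\bar x)=g(\bar x;\tau_u)$ for all $u\in U$ and $\bar x\in A^r$.
- (G2) $\varphi(t,\dots,t)=t$ for all $t\in R$ with $t_U=\tau$.

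Informally, a gate pulls the variables of $U$ towards $\tau$, and leaves alone every value that is compatible with $\tau$.

**Example 4.1.** For a bounded integer octagon we have $r=1$, and we may take $g(x;y)=y$. Let $l_v$ and $m_v$ be the least and greatest values of $v$ among the solutions with $u=a$. Then clamping, $\varphi_v(x)=\operatorname{med}(l_v,x,m_v)$, is a gate for $u=a$.

To see that clamping preserves a constraint $v+w\le c$, suppose that it raises $v$ to $l_v$. The new sum is at most $l_v+m_w$. This is at most $c$, because some solution has $w=m_w$ and $v\ge l_v$. If neither value is raised, the sum does not grow. The other signs are symmetric. The gate thus carries the information held in the DBM rows for $u$.

For linear equations we have $g(x;y)=x$, and the identity is a gate. There the forks do all the work.

### 4.3 Properties of Gates

Gates for large sets can be assembled from gates for small ones.

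**Proposition 4.2 (Extension).** *Let $t\in R$, and let $u_2,\dots,u_k$ be distinct members of $U$. For each $i$ let $\varphi^i$ be a gate for $U\setminus\{u_i\}$ and the corresponding restriction of $t$. Then*
$$s''\big(g(\bar x;t),\varphi^2,\dots,\varphi^k\big)$$
*is a gate for $(U,t_U)$. Hence, for any non-empty $U$, a gate for $(U,t_U)$ can be computed in time $O(|U|^{k-1}n)$ from $t$ and gates for the subsets of $U$ of size at most $r$.*

We write $\mathrm{Extend}(U,t)$ for the gate so computed. The next result turns gates of $R$ into gates of $R\wedge C$.

**Proposition 4.3 (Merging).** *Let $C\subseteq A^\Sigma$ be invariant, $R'=R\wedge C$, $\tau\in R'_T$ and $U=T\cup\Sigma$. Let $\tau^1,\dots,\tau^\ell$ be the members of $R'_U$ that extend $\tau$, and let $\psi^j$ be a gate of $R$ for $(U,\tau^j)$. Put*
$$\varphi^1=\psi^1,\qquad \varphi^j=\mu(\bar x;\varphi^{j-1},\psi^j)\quad(2\le j\le\ell).$$
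*Then $\varphi^\ell$ is a gate of $R'$ for $(T,\tau)$.*

## 5 Projection

### 5.1 Gated Frames

**Definition 5.1 (Gated frame).** A *gated frame* for $R$ consists of:

- an order $v_1,\dots,v_n$ on $V$;
- one witnessing pair for each minority fork of $R$;
- one witness and one gate for each $(T,\tau)$ with $|T|\le r$ and $\tau\in R_T$.

We write $G$ for the set of $O(n)$ tuples in the stored pairs. The empty relation is represented by *false*.

A gated frame occupies $O(n^2+n^{r+1})=O(n^{k-1})$ bits.

A frame for $A^V$ can be written down in time $O(n^{k-1})$. Witnesses are padded with a fixed value, and a fork at position $i$ is witnessed by two tuples that agree outside $v_i$. The gate for $(T,\tau)$ is $g(\bar x;\tau_v)$ at $v\in T$ and $x_1$ elsewhere. Frames for all other non-empty invariant relations will be supplied by Theorem 6.1.

### 5.2 Projection in Linear Time

Fix a gated frame for $R$ and a set $S\subseteq V$. Gates act coordinatewise, so they also act on $R_S$. Call $B\subseteq R_S$ *stable* if:

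- it contains the restrictions to $S$ of the stored witnesses for subsets of $S$; and
- it is closed under $e$ and under the stored gates for subsets of $S$.

Figure 1 computes the least stable set containing $G_S$, and keeps a full tuple for each of its members.

```
function Project(S)
1   W ← G together with the stored witnesses for subsets of S,
        keeping one tuple for each restriction to S
2   while e, or a stored gate for a subset of S, sends members of W
          to a tuple t whose restriction to S is new
3       add t to W
4   return W
```
**Figure 1.** Projection with witnesses.

The classical generation theorem [3] uses witnesses for all $(k-1)$-subsets of $V$. Figure 1 has no stored witnesses for such subsets, and apart from $G$ it reads only data indexed by subsets of $S$. Its correctness rests on two lemmas. In both, $Z_i$ denotes the restriction of $\eta_i$ to $S$, which is a tolerance on $R_S$.

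**Lemma 5.1 (Repair).** *Let $|S|\ge k-1$, and let $B\subseteq R_S$ be stable, with $B_{S'}=R_{S'}$ for every proper subset $S'$ of $S$. Fix $u\in S$ and $t'\in R_S$, and let $L$ be the set of members of $R_S$ that agree with $t'$ outside $u$. Then $B\cap L\ne\emptyset$, and there is a function $E:R_S\to R_S$ such that:*

1. $E(B)\subseteq B$ *and* $E(L)\subseteq L$;
2. $E(\delta(y,t'))=t'$ *for all* $y\in L$;
3. *if $(y,y')\in Z_i$, then $(E(y),E(y'))\in Z_i$.*

**Lemma 5.2 (Local generation).** *If $B\subseteq R_S$ is stable and contains $G_S$, then $B=R_S$.*

*Proof.* We use induction on $|S|$. For $|S|\le r$ the stored witnesses suffice. Let $|S|\ge k-1$. For each proper subset $S'$, the set $B_{S'}$ is stable and contains $G_{S'}$, so it equals $R_{S'}$. Hence Lemma 5.1 applies.

We prove the following by descending induction on $i$:
$$t\in B\ \text{ and }\ (t,t')\in Z_i\quad\Longrightarrow\quad t'\in B.\tag{$H_i$}$$
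The statement $H_{n+1}$ holds because $Z_{n+1}$ is equality. The statement $H_1$ proves the lemma, because $Z_1=R_S^2$ and $B\neq\emptyset$.

Assume $H_{i+1}$. We first observe that
$$y\in B\ \text{ and }\ (y,y')\in Z_i\quad\Longrightarrow\quad d(y,y')\in B.\tag{$*$}$$
Indeed, lift $(y,y')$ to $\eta_i$. By Lemma 3.3(2), some stored pair $(\alpha,\beta)$ satisfies
$$\big(p(y,\alpha_S,\beta_S),\ d(y,y')\big)\in Z_{i+1}.$$
The first component lies in $B$, so the second does too.

Now let $t\in B$ and $(t,t')\in Z_i$. Choose any $u\in S$, take $L$ and $E$ from Lemma 5.1, and choose $z\in B\cap L$.

*Step 1: we replace $t$ by a tuple of $B\cap L$.* For $X\in R_S$ define
$$F_0(X)=z,\qquad F_{j+1}(X)=d\Big(F_j(X),\ p\big(F_j(X),\,d(X,F_j(X)),\,d(X,t')\big)\Big).$$
Induction on $j$ gives four facts.

- $F_j(X)\in L$ for every $X$. Outside $u$, the last two arguments of $p$ coincide, so $F_{j+1}(X)$ agrees there with $F_j(X)$.
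- $F_j(t)\in B$. The only occurrence of $t'$ is in $d(t,t')$, which lies in $B$ by $(*)$.
- $F_j$ preserves $Z_i$. It is built from terms and members of $R_S$, and $Z_i$ is a reflexive subalgebra.
- $F_{j+1}(t')=h(F_j(t'),t')$, since $d(t',t')=t'$.

By the last fact, $F_N(t')=\delta(z,t')$, so $E(F_N(t'))=t'$. Put $y_0=E(F_N(t))$. The other three facts give $y_0\in B\cap L$ and $(y_0,t')\in Z_i$.

*Step 2: we correct the coordinate $u$.* Put $y_{j+1}=h(y_j,t')$. Since $h$ is idempotent, every $y_j$ lies in $L$ and satisfies $(y_j,t')\in Z_i$. By the definition of $h$,
$$y_{j+1}=d(y_j,y'_j),\qquad\text{where}\quad y'_j=p(y_j,d(t',y_j),t').$$
Replacing $t'$ by $y_j$ in the expression for $y'_j$ gives $y_j$, so $(y_j,y'_j)\in Z_i$. By $(*)$, $y_j\in B$ implies $y_{j+1}\in B$. Thus $y_N=\delta(y_0,t')$ lies in $B$, and so does $t'=E(y_N)$. ∎

**Theorem 5.1 (Correctness of Project).** *$\mathrm{Project}(S)$ returns one witness for each member of $R_S$. For non-empty $S$ it takes time $O((|S|\,|R_S|)^{k+3}\,n)$, which is $O(n)$ when $|S|$ is bounded.*

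Taking $S=V$ shows that a gated frame determines its relation.

## 6 Incremental Closure

### 6.1 Reordering Variables

Only the stored pairs depend on the order of the variables. Exchanging $v_i$ and $v_{i+1}$ affects only the forks at positions $i$ and $i+1$. Figure 2 recomputes these.

```
function Swap(i)
1   S ← {v_i, v_(i+1)}
2   Y ← {(t,t) : t ∈ Project(S)}, together with the stored pairs
        at positions i and i+1 and their reverses
3   close Y under e, keeping one pair for each restriction to S
4   exchange v_i and v_(i+1)
5   discard the stored pairs at positions i and i+1, and store one pair
        from Y for each minority fork that Y witnesses at those positions
```
**Figure 2.** Exchanging adjacent variables.

**Lemma 6.1.** *$\mathrm{Swap}(i)$ takes time $O(n)$ and produces a gated frame for $R$ in the new order.*

**Proposition 6.1.** *A variable can be introduced into a gated frame, or forgotten, in time $O(n^{k-1})$.*

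### 6.2 Adding a Constraint

Once the variables of the constraint are at the front, transporting a later fork does not change their values. Such a fork therefore survives whenever its first value does. Together with Propositions 4.2 and 4.3, this gives the algorithm of Figure 3. After line 1, all calls read the frame for $R$, and all stores go to a new frame with the same order.

```
function IncClose(Σ, C)
1   move Σ to positions 1,…,q using Swap, where q = |Σ|
2   W ← {t ∈ Project(Σ) : t_Σ ∈ C}
3   if W is empty return false
4   store a pair from W×W for each minority fork that W×W witnesses
        at a position i ≤ q
5   for each old stored pair (α,β) at a position i > q
6       if some t ∈ Project(Σ ∪ {v_i}) has t_Σ ∈ C and agrees with α at v_i
7           store (t, p(t,α,β)) at position i, for one such t
8   for each T ⊆ V with |T| ≤ r and each τ ∈ A^T
9       t^1,…,t^ℓ ← the tuples t ∈ Project(T ∪ Σ) with t_T = τ and t_Σ ∈ C
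10      if ℓ > 0
11          φ ← Extend(T ∪ Σ, t^1)
12          for j = 2,…,ℓ:  φ ← μ(x_1,…,x_r; φ, Extend(T ∪ Σ, t^j))
13          store the witness t^1 and the gate φ for (T,τ)
14  return the new frame
```
**Figure 3.** Adding a constraint.

**Theorem 6.1 (Correctness of IncClose).** *Let $C\subseteq A^\Sigma$ be invariant. Then $\mathrm{IncClose}(\Sigma,C)$ returns false if $R\wedge C$ is empty, and a gated frame for $R\wedge C$ otherwise. If $|\Sigma|=q$ and $|R_\Sigma|,|C|\le\rho$, it takes time $O((q\rho)^{k+3}n^{k-1})$.*

For bounded arity this is $O(n^{k-1})$. A long constraint can be added one variable at a time, which keeps $\rho$ small.

**Corollary 6.1.** *An invariant constraint on $q$ variables, given as a list of $\lambda\ge1$ tuples, can be added in time $O((q\lambda)^{k+4}n^{k-1})$.*

### 6.3 Recovering the Closure

The projections onto at most $r$ variables are stored in the frame. Calling Project on every set of $k-1$ variables would cost $O(n^k)$, because each call scans $G$. The scans can be shared.

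Let $S=\{u\}\cup T$ with $|T|=r$ and $u\notin T$. Regard a stable set $B\subseteq R_S$ as a bipartite graph between $R_{\{u\}}$ and $R_T$. Let $B^\square$ be the set of those $t\in R_S$ for which $t_u$ and $t_T$ lie in the same connected component.

**Lemma 6.2.** *If $B$ is stable and $G_S\subseteq B^\square$, then $B=R_S$.*

Testing whether $G_S\subseteq B^\square$ amounts to comparing two strings of component labels, one read from $u$ and the other from $T$. Only $O(n^r)$ strings can arise, and they can be sorted in advance.

**Theorem 6.2.** *The $(k-1)$-closure of $R$ can be computed from a gated frame in time $O(n^{k-1})$.*

Collecting these results gives the main upper bound.

**Theorem 6.3.** *Let $\Gamma$ be a fixed finite language on a finite set, with a $k$-edge polymorphism for some $k\ge3$. Its domain has a representation of $O(n^{k-1})$ bits in which each of the following takes deterministic worst-case time $O(n^{k-1})$:*

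1. *adding a $\Gamma$-constraint and deciding whether the result is satisfiable;*
2. *introducing or forgetting a variable;*
3. *computing the $(k-1)$-closure.*

*In particular, a system of $m\ge1$ $\Gamma$-constraints can be solved in time $O(mn^{k-1})$.*

## 7 Optimality

The size of a gated frame matches the following lower bound.

**Lemma 7.1** ([3]). *Let $c\ge2$. If $\Gamma$ has no $c$-edge polymorphism, then its domain has $2^{\Omega(n^c)}$ elements over $n$ variables.*

**Theorem 7.1 (Classification).** *Let $\Gamma$ be a fixed finite language on a finite set, and let $c\ge2$ be an integer. The following are equivalent.*

1. *$\Gamma$ has a $(c+1)$-edge polymorphism.*
2. *The domain of $\Gamma$ has a representation of $O(n^c)$ bits in which adding a $\Gamma$-constraint, introducing or forgetting a variable, and computing the $c$-closure each take time $O(n^c)$.*
3. *The domain of $\Gamma$ has a representation of $o(n^{c+1})$ bits.*

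*When these conditions fail, every representation needs $\Omega(n^{c+1})$ bits.*

The case $c=2$ answers the question raised in the introduction. Either a finite language has quadratic size and quadratic incremental closure, as octagons do, or cubic space is needed merely to store its elements. More generally, if the least $k$ for which $\Gamma$ has a $k$-edge polymorphism is at least 3, then the optimal worst-case size is $\Theta(n^{k-1})$ bits, and incremental closure runs in time linear in that size.

## 8 Concluding Discussion

For octagons, restoring closure costs no more than writing down the matrix. We have shown that the same principle holds for finite constraint languages at every polynomial degree from two upwards: if the elements of the domain fit in $O(n^c)$ bits, then a constraint can be added and closure restored in time $O(n^c)$.

The result has three limits. First, the constant factors grow rapidly with $|A|$ and $k$, and the algorithm has not been implemented. It does not replace the algorithms of [7] for numeric octagons, and it does not give a bound that is polynomial in $|A|$. Second, the lower bound concerns size, so it does not exclude faster updates that touch only part of a representation. Third, we have not treated join or inclusion testing. Whether these can also be performed in time close to the size of a gated frame is left for future work.

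## A Proof Appendix

### A.1 Proofs for the Preliminaries

*Proof of Lemma 3.1.* Put
$$d_0(x,y)=e(x,y,x,\dots,x),\qquad p_0(x,y,z)=e(y,z,x,\dots,x),$$
$$s_0(x_1,\dots,x_k)=e(x_2,x_1,x_2,x_3,\dots,x_k).$$
The edge identities show that $s_0$ is steady, that $p_0(x,y,y)=x$, and that $p_0(x,x,y)=s_0(y,x,\dots,x)=d_0(x,y)$. Now take
$$d(x,y)=d_0(x,\cdot)^N(y),\qquad p(x,y,z)=d_0(x,\cdot)^{N-1}(p_0(x,y,z)),$$
$$s(x_1,\dots,x_k)=s_0(\cdot,x_2,\dots,x_k)^N(x_1).$$
The required identities follow from idempotence and the choice of $N$. ∎

*Proof of Lemma 3.2.* Use induction on the length of a path $a=a_0,\dots,a_\ell=b$. If $\ell\le1$, apply $d$ to the pairs $(a,a)$ and $(a,b)$.

If $\ell\ge2$, applying $p$ to $(a,a)$, $(a_1,a)$ and $(a_1,a_2)$ gives $(a,d(a,a_2))\in Z$. Hence
$$a,\ d(a,a_2),\ \dots,\ d(a,a_\ell)$$
is a path of length $\ell-1$ from $a$ to $d(a,b)$. By induction, $Z$ contains $(a,d(a,d(a,b)))=(a,d(a,b))$. ∎

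*Proof of Lemma 3.3.* (1) Before position $i$ the tuples $\alpha$ and $\beta$ agree, so $p(t,\alpha,\beta)$ agrees with $t$ there. At position $i$ its value is $p(a,a,b)=d(a,b)=b$.

(2) By idempotence, $d(t,t')$ agrees with $t$ before position $i$. The identity $d(x,d(x,y))=d(x,y)$ shows that the pair witnesses a minority fork. By (1), $p(t,\alpha,\beta)$ agrees with $d(t,t')$ at the first $i$ positions. ∎

### A.2 Proofs for Gates

*Proof of Lemma 4.1.* Work in the free algebra $\mathbf F$ on $x,y$. Put $w=f(\cdot,x)^N(y)$, and let $K$ be the subalgebra generated by $x$ and $w$. Let $P\subseteq\mathbf F^k$ be the subalgebra generated by $z_1=(w,x,\dots,x)$ and by $z_2,\dots,z_k$, where $z_i$ has $y$ at coordinate $i$ and $x$ elsewhere. It suffices to show that $(x,\dots,x)\in P$, since a term producing this tuple from $z_1,\dots,z_k$ is the required $s_f$.

Let $Z$ be the set of pairs of first coordinates of two tuples of $P$ that agree on all other coordinates. The first projection of $P$ is $K$, so $Z$ is a tolerance on $K$. Let $\theta$ be its transitive closure.

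We claim that $K/\theta$ is flat. Each $a\in K$ can be written as $\gamma(x,w)$ for a term $\gamma$. Put $a'=\gamma(z_2,z_1)$ and $a''=\gamma(z_3,z_1)$, which is possible because $k\ge3$. Both tuples lie in $P$ and have first coordinate $a$. The tuple $a'$ has $x$ at coordinates $3,\dots,k$, and $a''$ has $x$ at coordinate 2. If $j(x,y,x)=x$, then for all $a,b,c\in K$,
$$j(a',b'',c')=\big(j(a,b,c),\ j(a'_2,x,c'_2),\ x,\dots,x\big).$$
Only the first coordinate depends on $b$. Hence $j(a,b,c)$ is independent of $b$ modulo $\theta$, as claimed.

Since $w=f(\cdot,x)^N(w)$, we have $w=f(a,x)$ for some $a\in K$. Flatness gives $(x,w)\in\theta$. By Lemma 3.2, there are $\alpha,\beta\in P$ which have first coordinates $x$ and $d(x,w)$ and agree elsewhere. Thus $P$ contains
$$\xi=p(z_2,\alpha,\beta)=(d(x,w),y,x,\dots,x),$$
$$\zeta=s(z_1,\dots,z_k)=(d(x,w),x,x,\dots,x).$$
Finally, $e(\xi,\zeta,z_2,\dots,z_k)=(x,\dots,x)$. Coordinates 1 and 2 use the two displayed identities of Definition 3.3, and the other coordinates use the remaining ones. ∎

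*Proof of Proposition 4.1.* We first show that $d(a,b)=b$ in a flat algebra. For $2\le i\le k$, let
$$j_i(x,y,z)=s(x,\dots,x,y,z,\dots,z),$$
with $y$ at position $i$. Steadiness gives $j_i(x,y,x)=x$. In a flat algebra, therefore,
$$d(a,b)=j_2(b,a,a)=j_2(b,b,a)=j_3(b,a,a)=\dots=j_k(b,b,a)=b.$$
It follows that $h(y,x)=p(y,y,x)=d(y,x)=x$ in every flat algebra. Lemma 4.1 supplies a steady term $s'=s_h$ satisfying (T1).

Define
$$\sigma_{\bar x}(y)=s'(\bar x,y,y),\qquad g(\bar x;y)=\sigma_{\bar x}^N(y),\qquad \mu(\bar x;y,z)=\sigma_{\bar x}^{N-1}\big(s'(\bar x,y,z)\big).$$
For the tuples $\bar x$ in (T2) and (T3) we have $\sigma_{\bar x}(x)=x$, by (T1) and by steadiness respectively. This proves both. Steadiness also gives (T5), because $r\ge1$. The identity (T6) says that $\sigma_{\bar x}^N\circ\sigma_{\bar x}^N=\sigma_{\bar x}^N$.

For (T4), put $f(y,x)=s'(x,\dots,x,y,y)$ and $j(x,y,z)=s'(x,\dots,x,y,z)$. Then $j(x,y,x)=x$, so in a flat algebra
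$$f(y,x)=j(x,y,y)=j(x,x,y)=x.$$
Since $f(\cdot,x)^N(y)=g(x,\dots,x;y)$, Lemma 4.1 supplies $s''=s_f$. ∎

*Proof of Proposition 4.2.* The displayed expression is a term applied to maps of $R$, so it is a map of $R$.

At $u\in U$, every argument of $s''$ equals $g(\bar x;t_u)$, except possibly $\varphi^i_u$ when $u=u_i$. Since $i\ge2$, steadiness gives (G1).

Let $t'\in R$ agree with $t$ on $U$. Each $\varphi^i$ sends $(t',\dots,t')$ to $t'$. So the new map sends it to
$$s''\big(g(t',\dots,t';t),t',\dots,t'\big),$$
which is $t'$ by (T4). This is (G2).

For the time bound, enumerate $U$, and let $P_j$ consist of its first $j$ members. For $j=0,\dots,|U|$ we compute gates for all sets $P_j\cup T$ with $T\subseteq U\setminus P_j$ and $|T|\le r$. Those for $j=0$ are given. A set at stage $j+1$ has at most $r+1$ members outside $P_j$. If it has at most $r$, it already occurred at stage $j$. Otherwise take these $r+1=k-1$ members as $u_2,\dots,u_k$. Removing any one of them gives a set from stage $j$. There are $O(|U|^{r+1})$ steps, each costing $O(n)$. ∎

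*Proof of Proposition 4.3.* Let $t^1,\dots,t^r\in R'$. Then $\psi^j(t^1,\dots,t^r)$ lies in $R$. By (G1), its restriction to $\Sigma$ is $g(t^1_\Sigma,\dots,t^r_\Sigma;\tau^j_\Sigma)$, which lies in $C$ because $C$ is invariant. So each $\psi^j$ is a map of $R'$, and hence so is each $\varphi^j$.

At $u\in T$, every $\psi^j_u$ equals $g(\bar x;\tau_u)$. By (T6), so does every $\varphi^j_u$. This is (G1).

Let $t\in R'$ with $t_T=\tau$. Then $t_U=\tau^j$ for some $j$, so $\psi^j(t,\dots,t)=t$. By (T5), each of $\varphi^j,\dots,\varphi^\ell$ also sends $(t,\dots,t)$ to $t$. This is (G2). ∎

### A.3 Proofs for Projection

*Proof of Lemma 5.1.* Enumerate $S$ as $u_1=u,u_2,\dots$. By hypothesis, for each $j$ there is a tuple $z_j\in B$ that agrees with $t'$ outside $u_j$. In particular, $z_1\in B\cap L$.

Suppose $|S|\ge k$. Put
$$E(y)=s'(y,z_2,\dots,z_k).$$
Then $E(B)\subseteq B$. For $y\in L$, steadiness shows that $E(y)$ agrees with $t'$ outside $u$. The tuple $\delta(y,t')$ also lies in $L$, and (T1) shows that $E(\delta(y,t'))$ agrees with $t'$ at $u$ as well.

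Suppose instead that $|S|=k-1=r+1$. Let $T=\{u_1,\dots,u_r\}$, let $\varphi$ be the stored gate for $(T,t'_T)$, and put
$$E(y)=\varphi(y,z_2,\dots,z_r).$$
Stability gives $E(B)\subseteq B$. Let $y\in L$. At $u_2,\dots,u_r$, the tuple $E(y)$ agrees with $t'$ by (G1) and (T3). At $u_{r+1}$, all arguments equal $t'_{u_{r+1}}$, so it agrees with $t'$ by (G2), applied to a witness for $t'$. Thus $E(y)\in L$. At $u$, the tuple $E(\delta(y,t'))$ agrees with $t'$ by (G1) and (T2).

This proves (1) and (2) in both cases. For (3), lift $(y,y')$ to $\eta_i$, and lift the tuples $z_j$ to $R$. The formula for $E$ acts coordinatewise and stays in $R$. It therefore sends the lifted pair to a pair in $\eta_i$. ∎

*Proof of Theorem 5.1.* Every tuple placed in $W$ lies in $R$. On termination, $W_S$ is stable and contains $G_S$, so it equals $R_S$ by Lemma 5.2.

Put $q=|S|$ and $\rho=|R_S|$. Deciding whether a restriction is new costs $O(q\rho)$. Line 1 examines $O(n+q^r)$ tuples. The loop condition is tested at most $\rho$ times. Each test tries $O(\rho^{k+1}+q^r\rho^r)$ applications, evaluated only on $S$. A full tuple is copied or computed only when its restriction is new, at a total cost of $O(\rho n)$. The sum is $O((q\rho)^{k+3}n)$. ∎

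### A.4 Proofs for Incremental Closure

*Proof of Lemma 6.1.* Throughout, $\eta_i$ and $\eta_{i+1}$ refer to the old order. The procedure makes one projection onto two variables and computes boundedly many pairs of tuples. It therefore takes time $O(n)$.

All pairs in $Y$ lie in $\eta_i$, and their restrictions to $S$ form a tolerance $Z$ on $R_S$. Every witness of a new fork at position $i$ or $i+1$ lies in $\eta_i$. Whether a pair in $\eta_i$ witnesses that fork depends only on its restriction to $S$. Moreover, if $(t,t')$ witnesses a new minority fork, then so does $(t,d(t,t'))$. It therefore suffices to prove that
$$(t,t')\in\eta_i\ \text{ and }\ d(t,t')=t'\quad\Longrightarrow\quad(t_S,t'_S)\in Z.$$

By Lemma 3.3(2), there is a stored pair $(\alpha,\beta)$ at position $i$ such that $y=p(t,\alpha,\beta)$ satisfies $(y,t')\in\eta_{i+1}$. Since $t=p(t,\alpha,\alpha)$,
$$(t_S,y_S)\in Z.$$
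Apply the same lemma to $(y,t')$ at position $i+1$. It gives a stored pair $(\alpha',\beta')$ for which $p(y,\alpha',\beta')$ agrees with $d(y,t')$ on $S$. Hence
$$(y_S,\ d(y_S,t'_S))\in Z.$$
Finally, applying $d$ to $(y_S,t_S)$ and $(t'_S,t'_S)$ gives
$$(d(y_S,t'_S),\ t'_S)\in Z.$$
So $t_S$ and $t'_S$ are joined by a path in $Z$. By Lemma 3.2, $Z$ contains $(t_S,d(t_S,t'_S))=(t_S,t'_S)$. ∎

*Proof of Proposition 6.1.* To forget $v$, move it to the last position, using at most $n$ swaps. Discard the pairs at that position, and the witnesses and gates indexed by sets containing $v$. Delete coordinate $v$ from all that remains. The earlier forks are unchanged. Each remaining gate is a gate of the projection, because tuples of the projection lift to $R$.

To introduce $v$, place it last and extend the stored tuples by a fixed value. Witnesses for the new forks and projections are obtained from old witnesses by choosing the value at $v$. For $v\notin T$, extend the gate for $(T,\tau)$ by $\varphi_v(\bar x)=x_1$. For $v\in T$, take the old gate for the restriction of $\tau$ to $T\setminus\{v\}$, and extend it by $\varphi_v(\bar x)=g(\bar x;\tau_v)$. Both are maps of $R\times A$ satisfying (G1) and (G2).

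Each operation costs $O(n^2+n^{r+1})=O(n^{k-1})$. ∎

*Proof of Theorem 6.1.* Let $R'=R\wedge C$. After line 1 we have a gated frame for $R$, by Lemma 6.1. By Theorem 5.1, $W\subseteq R'$ and $W_\Sigma=R'_\Sigma$. So line 3 is correct. The forks at positions $i\le q$ depend only on $R'_\Sigma$, so line 4 finds exactly the minority forks at those positions.

Let $i>q$. If $(i,a,b)$ is a minority fork of $R'$, then it is a minority fork of $R$, and $a$ occurs at $v_i$ in $R'$. The test on line 6 therefore succeeds for its stored pair. Conversely, suppose the test succeeds. By Lemma 3.3(1), the pair stored on line 7 witnesses the same fork. Its two tuples agree on $\Sigma$, so both lie in $R'$.

On line 9, the restrictions of $t^1,\dots,t^\ell$ to $T\cup\Sigma$ are exactly the members of $R'_{T\cup\Sigma}$ that extend $\tau$. Thus $\ell>0$ if and only if $\tau\in R'_T$. In that case $t^1$ is a witness, and $\varphi$ is a gate of $R'$ by Propositions 4.2 and 4.3.

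Line 1 costs $O(qn^2)$, and line 4 costs $O(q^2\rho^2+qn)$. There are $O(n+n^r)=O(n^r)$ other calls to Project. Each involves $O(q)$ variables and a projection of size $O(\rho)$, so it costs $O((q\rho)^{k+3}n)$, including the membership tests in $C$. There are $O(\rho n^r)$ calls to Extend and applications of $\mu$, each costing $O(q^{k-1}n)$. The total is $O((q\rho)^{k+3}n^{k-1})$. ∎

*Proof of Corollary 6.1.* For $j=1,\dots,q$, add the projection $C_j$ of $C$ onto its first $j$ variables. Each $C_j$ is invariant, is implied by $C$, and has at most $\lambda$ tuples. Also $C_q=C$. Before step $j$, the current relation has at most $\lambda$ restrictions to the first $j-1$ of these variables, and so at most $|A|\lambda$ restrictions to the first $j$. Apply Theorem 6.1 at most $q$ times, with $\rho=|A|\lambda$. ∎

*Proof of Lemma 6.2.* Since $B$ is stable and $|S|=r+1$, all proper projections of $B$ equal those of $R$.

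We first show that $B^\square$ is stable. It contains $B$. Consider $e$, or a stored gate for a subset of $S$, applied to members of $B^\square$. For each argument, choose a walk in $B$ from its $u$-part to its $T$-part. These walks have odd length, so retracing edges makes their lengths equal. Apply the operation to corresponding edges. Since it acts coordinatewise and preserves $B$, the result is a walk in $B$ joining the two parts of the output. Hence $B^\square$ is stable, and Lemma 5.2 gives $B^\square=R_S$.

Fix $t'\in R_S$, and take $L$ and $E$ from Lemma 5.1. Let $Z$ be the tolerance on $R_{\{u\}}$ that relates two values when they have a common neighbour in $B$. Let $y\in B\cap L$. The value $y_u$ is adjacent to $t'_T$, and $t'\in B^\square$. So $y_u$ and $t'_u$ are joined by a path in $Z$.

Put $y'=p(y,d(t',y),t')$. The transitive closure of $Z$ is a congruence, so $y_u$ and $y'_u$ are joined by a path too. By Lemma 3.2, there are $\alpha,\beta\in B$ which agree on $T$ and have $\alpha_u=y_u$ and $\beta_u=d(y_u,y'_u)$. Then
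$$h(y,t')=d(y,y')=p(y,\alpha,\beta)\in B\cap L.$$
Iterating gives $\delta(y,t')\in B$. Therefore $t'=E(\delta(y,t'))\in B$. ∎

*Proof of Theorem 6.2.* Treat each set $S=\{u\}\cup T$ of size $r+1$ as follows. Start with the least stable set $B$. While some tuple of $G$ has its restriction outside $B^\square$, add that restriction to $B$ and close again. There are at most $|A|^{r+1}$ rounds, and the final set is $R_S$ by Lemma 6.2. Only coordinates in $S$ are read, so each round takes constant time, apart from the search in $G$.

The graph $B$ has no isolated vertices, so it has at most $|A|$ components. Label them by distinct members of $A$. This gives functions $f:A\to A$ and $f':A^T\to A$ such that a tuple $t\in R_S$ lies in $B^\square$ exactly when $f(t_u)=f'(t_T)$. List $G$ as $t^1,\dots,t^M$, where $M=O(n)$. The search asks for a position at which the strings
$$f(t^1_u)\cdots f(t^M_u)\qquad\text{and}\qquad f'(t^1_T)\cdots f'(t^M_T)$$
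differ.

Over all choices of $u,f,T,f'$, there are $O(n)$ strings of the first kind and $O(n^r)$ of the second. Generate them all, radix sort them together, and compute the length of the common prefix of each adjacent pair. This takes time $O(n^{r+1})$.

The common prefix length of any two strings is the minimum of these lengths over the interval between them in the sorted list. For each string of the first kind, one scan in each direction therefore gives its common prefix length with every other string. These scans take $O(n\cdot n^r)$ time in total. Every search is now a table lookup, so all $O(n^{r+1})$ sets are handled in time $O(n^{k-1})$. ∎

*Proof of Theorem 6.3.* Let $e$ be the given polymorphism. Every $\Gamma$-constraint is invariant under $e$ and has bounded arity. Start from the frame for $A^V$ given in Section 5.1. Theorem 6.1 and Proposition 6.1 then construct a frame for every non-empty element of the domain, and give (1) and (2). A frame determines its relation by Theorem 5.1. Theorem 6.2 gives (3).

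To solve a system, add its constraints in turn. Unless *false* is returned, the stored witness for $T=\emptyset$ is a solution. ∎

### A.5 Proofs for Optimality

*Proof of Lemma 7.1.* We recall the argument of [3]. A *$c$-cube operation* is an operation $f$ for which there is a matrix over $\{x,y\}$, with $c$ rows and no column consisting entirely of $x$, such that $f$ applied to each row is identically $x$. It is proved in [3] that a clone contains a $c$-cube operation if and only if it contains a $c$-edge operation. So $\Gamma$ has no $c$-cube polymorphism.

Let $\mathbf x,\mathbf y\in A^{A^2}$ be the tables of the two binary projections, and put $\ell=\lfloor n/|A|^2\rfloor$. For each $c$-element set $I\subseteq\{1,\dots,\ell\}$, let $t^I$ consist of $\ell$ blocks. Block $i$ is $\mathbf x$ if $i\in I$, and $\mathbf y$ otherwise.

Suppose a polymorphism produces $t^I$ from tuples $t^J$ with $J\ne I$. Each such $t^J$ has $\mathbf y$ in some block indexed by $I$. Reading those $c$ blocks as rows shows that the polymorphism is a $c$-cube operation, a contradiction.

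Consequently, distinct non-empty sets of the tuples $t^I$ generate distinct relations under the polymorphisms of $\Gamma$. These relations lie in the domain by [11]. Padding them with unconstrained variables gives at least $2^{\binom{\ell}{c}}-1=2^{\Omega(n^c)}$ elements over $n$ variables. ∎

*Proof of Theorem 7.1.* Theorem 6.3, with $k=c+1$, shows that (1) implies (2). Clearly (2) implies (3). If (1) fails, Lemma 7.1 gives $2^{\Omega(n^{c+1})}$ elements over $n$ variables. In any representation some element then needs $\Omega(n^{c+1})$ bits, so (3) fails. ∎
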